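# A short proof of the Davies–Gribonval bound on restricted isometry constants for sparse approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Davies and Gribonval studied how small the restricted isometry constant (RIC) of a rescaled unit spectral norm matrix can be when the matrix violates the $\ell^p$ robust null space property with constant $\rho$, for $0<p\le 1$. We derive their bound from one chain of four inequalities and the maximum of a function of one variable. No prior knowledge of the optimal null vector is needed.

The proof shows that their formula is sharp exactly when $\rho\ge 1-p$, and that otherwise the infimum of the RIC over this class is $\rho$. We also correct their sharpness lemma for $p<1$. For $\rho<1$ we give matrices, with RIC arbitrarily near the infimum, for which the $\ell^p$ minimiser itself violates the associated instance optimality estimate.

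## 1. Introduction

This paper is about sensing matrices that are well conditioned on sparse vectors and yet give poor constants in the error estimate for $\ell^p$ minimisation, $0<p\le1$. Davies and Gribonval found such matrices for exact recovery in [4] and for sparse approximation in [5]. They reduce the question to a constrained optimisation over null vectors, show that an optimiser is piecewise flat, and then optimise over its three levels and the length of its plateau. For the proofs of the last two steps, [5] refers to [4]. For exact recovery, Cai and Zhang [1] ($p=1$) and Zhang and Li [8] ($0<p\le1$) later proved matching sufficient conditions for arbitrary matrices, using convex decompositions into sparse vectors.

Here we prove the main result of [5], stated as Theorem 1 below, without the multivariate optimisation and without convex decompositions. We keep the reduction to null vectors and the two-level examples of [4, 5]. The new step is the chain (9), which applies directly to every null vector that violates the property. Two assertions of [5] need correction, and we point them out where they arise.

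## 2. Notation

Throughout, $0<p\le1$, $0<\rho\le1$, and $m\ge1$ and $N>2m$ are integers. The matrix $\mathbf\Phi$ is real, with $N$ columns and null space $\mathcal N(\mathbf\Phi)$. We write $\|\mathbf y\|_p^p=\sum_i|y_i|^p$. The vector $\mathbf y_\Omega$ is obtained by setting the entries of $\mathbf y$ outside $\Omega$ to zero, and $\Omega_k$ indexes $k$ entries of largest modulus of the vector under discussion. A vector is $k$-sparse if it has at most $k$ nonzero entries. The best $k$-term approximation error is $\sigma_k(\mathbf y)_p=\|\mathbf y_{\Omega_k^c}\|_p$.

## 3. Sparse approximation by $\ell^p$ minimisation

The estimate of a signal $\mathbf y$ that we study is

$$\mathbf y_p^\star\in\operatorname*{argmin}_{\tilde{\mathbf y}}\|\tilde{\mathbf y}\|_p\quad\text{s.t. }\mathbf\Phi\tilde{\mathbf y}=\mathbf\Phi\mathbf y.\tag{1}$$

Call a vector $\mathbf z\neq0$ *failing* if

$$\|\mathbf z_{\Omega_m}\|_p^p\ge\rho\,\|\mathbf z_{\Omega_m^c}\|_p^p,\tag{2}$$

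and call a matrix failing if its null space contains such a vector. The *robust null space property* (NSP) of order $m$ with constant $\rho$ says that $\mathbf\Phi$ is not failing. For $\rho=1$ it characterises exact recovery of $m$-sparse vectors [7]. For $\rho<1$ it gives instance optimality in the sense of [3]: if $\mathbf\Phi\hat{\mathbf y}=\mathbf\Phi\mathbf y$ and $\|\hat{\mathbf y}\|_p\le\|\mathbf y\|_p$, then

$$\|\mathbf y-\hat{\mathbf y}\|_p^p\le C_\rho\,\sigma_m(\mathbf y)_p^p,\qquad C_\rho:=2\,\frac{1+\rho}{1-\rho}.\tag{3}$$

The argument is standard [2, 5]. Put $\mathbf z=\mathbf y-\hat{\mathbf y}$ and let $\Omega$ index the $m$ largest entries of $\mathbf y$. The triangle inequality for $\|\cdot\|_p^p$ gives $\|\mathbf z_{\Omega^c}\|_p^p\le\|\mathbf z_\Omega\|_p^p+2\sigma_m(\mathbf y)_p^p$, and one combines this with $\|\mathbf z_\Omega\|_p^p\le\rho\|\mathbf z_{\Omega^c}\|_p^p$.

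There is a converse, which is not needed for Section 4.

**Lemma 1** (Converse to the error estimate). *Let $\rho<1$ and let $\mathbf\Phi$ be failing. Put $k=m$ if $p=1$ and $k=m+1$ if $p<1$. There are vectors $\mathbf y\ne\hat{\mathbf y}$ with $\mathbf\Phi\mathbf y=\mathbf\Phi\hat{\mathbf y}$,*

$$\|\hat{\mathbf y}\|_p\le\|\mathbf y\|_p\quad\text{and}\quad\|\mathbf y-\hat{\mathbf y}\|_p^p\ge C_\rho\,\sigma_k(\mathbf y)_p^p.\tag{4}$$

*For every $p<1$ there is an example, with $\rho=1/2$, in which $k$ cannot be lowered to $m$.*

Appendix A contains the proof. In [5, Lemma 1], (4) is asserted with $k=m$ under a condition on $(p,\rho)$ that always holds at $\rho=1/2$. Once the trivial choice $\mathbf y=\hat{\mathbf y}$ is excluded, that assertion is therefore false for $p<1$. Lemma 1 repairs it at the cost of one term, with no condition linking $p$ and $\rho$.

## 4. Restricted Isometry Constants of failing matrices

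The RIC $\delta_{2m}(\mathbf\Phi)$ is the least $\delta$ such that $\|\mathbf\Phi\mathbf y\|_2^2/\|\mathbf y\|_2^2\in[1-\delta,1+\delta]$ for all $2m$-sparse $\mathbf y\ne0$. Let $\lambda_{2m}^2=\lambda_{2m}^2(\mathbf\Phi)$ be the minimum of this ratio. If $\mathbf\Phi$ has unit spectral norm, we rescale it as in [4, 5]:

$$\tilde{\mathbf\Phi}:=\Big(\frac{2}{1+\lambda_{2m}^2}\Big)^{1/2}\mathbf\Phi,\qquad\delta_{2m}(\tilde{\mathbf\Phi})=\frac{1-\lambda_{2m}^2}{1+\lambda_{2m}^2}.\tag{5}$$

Indeed, with $\delta$ the last fraction, the ratio for $\tilde{\mathbf\Phi}$ has minimum $1-\delta$ and is at most $1+\delta$.

The next lemma is the reduction of [4] from matrices to vectors. Write

$$H(\mathbf z):=\|\mathbf z_{\Omega_{2m}}\|_2^2\,/\,\|\mathbf z\|_2^2.$$

**Lemma 2** (Passing to a null vector). *If $\mathbf\Phi$ has unit spectral norm and $0\ne\mathbf z\in\mathcal N(\mathbf\Phi)$, then $\lambda_{2m}^2(\mathbf\Phi)\le1-H(\mathbf z)$. Equality holds if the rows of $\mathbf\Phi$ form an orthonormal basis of $\mathbf z^\perp$.*

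*Proof.* Take $\|\mathbf z\|_2=1$ and $\mathbf u=\mathbf z_{\Omega_{2m}}$, so that $H=\|\mathbf u\|_2^2=\langle\mathbf u,\mathbf z\rangle$. Then

$$\|\mathbf\Phi\mathbf u\|_2^2=\|\mathbf\Phi(\mathbf u-H\mathbf z)\|_2^2\le\|\mathbf u-H\mathbf z\|_2^2=(1-H)\|\mathbf u\|_2^2.$$

In the orthonormal case, Cauchy–Schwarz gives $\|\mathbf\Phi\mathbf y\|_2^2=\|\mathbf y\|_2^2-\langle\mathbf y,\mathbf z\rangle^2\ge(1-H)\|\mathbf y\|_2^2$ for every $2m$-sparse $\mathbf y$. □

It remains to minimise $H$ over failing vectors. Let $\eta$ be the positive zero of the strictly increasing function

$$g(t):=p\,(t/\rho)^{2/p}+2t+p-2,\qquad t\ge0.\tag{6}$$

This is the number $\eta_p$ of [5, (18)]. We have $0<\eta<1$ because $g(0)<0<g(1)$. Since $g(\rho)=2(p+\rho-1)$, we have $\eta\le\rho$ exactly when $\rho\ge1-p$. Set

$$\theta:=\min(\eta,\rho),\qquad h:=\begin{cases}2\eta/(2-p)&\text{if }\rho\ge1-p,\\ 2\rho/(1+\rho)&\text{if }\rho<1-p.\end{cases}\tag{7}$$

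**Lemma 3** (A maximum in one variable). *On $[1,\infty)$ the function*

$$f(x):=\frac{x^p/\rho-1}{x^2+1}$$

*has the unique maximiser $\alpha_\star=(\rho/\theta)^{1/p}$, and its maximum is $K:=1/h-1>0$. If $\rho<1-p$, then $h>2\eta/(2-p)$.*

*Proof.* For $x>0$,

$$f'(x)=\frac{x^{p+1}}{\rho\,(x^2+1)^2}\;g(\rho x^{-p}).$$

So $f$ increases strictly up to $x_0=(\rho/\eta)^{1/p}$ and then decreases strictly to $0$. Its maximum on $[1,\infty)$ is thus positive and is taken only at $\max(1,x_0)=\alpha_\star$. At a critical point, $f$ equals the ratio of the derivatives of its numerator and denominator. Using $g(\eta)=0$, we find

$$f(x_0)=\frac{p\,x_0^{-2}}{2\eta}=\frac{2-p}{2\eta}-1,\qquad\text{while}\qquad f(1)=\frac{1+\rho}{2\rho}-1.$$

This gives $K$ in both cases. If $\rho<1-p$, then $x_0<1$ and $f(1)<f(x_0)$, which is the last assertion. □

**Theorem 1** (The best conditioned failing matrices). *Fix $0<p\le1$ and $0<\rho\le1$, and let $m$ and $N>2m$ vary.*

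*(i) The infimum of $H(\mathbf z)$ over failing vectors is $h$. In particular, $H(\mathbf z)\ge2\eta/(2-p)$ for every failing $\mathbf z$. The infimum is attained if and only if $\theta$ is rational.*

*(ii) Over failing matrices $\mathbf\Phi$ of unit spectral norm, $\sup\lambda_{2m}^2(\mathbf\Phi)=1-h$ and*

$$\inf\delta_{2m}(\tilde{\mathbf\Phi})=\delta^\star:=\begin{cases}\eta/(2-p-\eta)&\text{if }\rho\ge1-p,\\ \rho&\text{if }\rho<1-p.\end{cases}\tag{8}$$

*These values are approached by $(N-1)\times N$ matrices with orthonormal rows, and are attained by such matrices if $\theta$ is rational.*

*(iii) If $\rho<1$ and only dimensions with $m/(N-m)\ge\rho$ are allowed, the infima in (i) and (ii) are $2\rho/(1+\rho)$ and $\rho$.*

*Proof.* Let $\mathbf z$ be failing. Signs and order are irrelevant, so assume $z_1\ge\dots\ge z_N\ge0$. If $z_{2m}=0$, then $H(\mathbf z)=1>h$. Otherwise scale $\mathbf z$ so that $z_{2m}=1$. Then

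$$\boxed{\;\sum_{i>2m}z_i^2\;\le\;\sum_{i>2m}z_i^p\;\le\;\sum_{i\le m}\Big(\frac{z_i^p}{\rho}-1\Big)\;\le\;K\sum_{i\le m}(z_i^2+1)\;\le\;K\sum_{i\le2m}z_i^2.\;}\tag{9}$$

The first step uses $z_i\le1$ for $i>2m$. The second is (2), together with $z_{m+1},\dots,z_{2m}\ge1$. The third is $f(z_i)\le K$. The fourth uses $z_{m+1},\dots,z_{2m}\ge1$ again. Hence $H(\mathbf z)\ge1/(1+K)=h$.

If $H(\mathbf z)=h$, all four steps are equalities. The first forces $z_i\in\{0,1\}$ for $i>2m$, and the third forces $z_i=\alpha_\star$ for $i\le m$. The second then says that $m(1/\theta-1)$ is an integer, so $\theta$ is rational.

Conversely, for any $m$ put $L=\lceil m/\theta\rceil>m$, $\alpha=(\rho L/m)^{1/p}\ge1$ and

$$\mathbf z=[\underbrace{\alpha,\dots,\alpha}_{m},\underbrace{1,\dots,1}_{L}]^T.\tag{10}$$

This vector satisfies (2) with equality, and

$$H(\mathbf z)=\frac{\alpha^2+1}{\alpha^2+L/m}=\frac1{1+f(\alpha)}.$$

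As $m\to\infty$ we have $\alpha\to\alpha_\star$, and $\alpha=\alpha_\star$ whenever $m/\theta$ is an integer. This proves (i). Part (ii) follows from Lemma 2 and (5), since $\delta^\star=h/(2-h)$.

For (iii), every nonzero vector has $H\ge2m/N$, with equality for the constant vector, which is failing in the allowed dimensions. The infimum of $2m/N$ over these dimensions is $2\rho/(1+\rho)$. Apply Lemma 2 and (5) again. □

Part (iii) is the conclusion of [5, Lemma 3 and (17)]. Part (i) contains the inequality of [5, Lemma 4] for all $p$ and $\rho$. For $\rho\ge1-p$ it also contains the sharpness assertions of that lemma, since the vectors (10), once normalised, meet its hypotheses.

For $\rho<1-p$ those sharpness assertions are false, because $h>2\eta/(2-p)$. The critical point $x_0$ then lies below $1$, so it does not correspond to a vector with decreasing entries. For example, at $p=1/2$ and $\rho=1/4$ the formula of [5] gives approximately $0.388$, whereas the true minimum is $0.4$.

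Davies and Gribonval observe that a pair as in (4) need not involve the actual minimiser of (1). A small change to (10) gives examples in which it does.

**Corollary 1** (Failure for the minimiser itself). *Let $0<p\le1$, $0<\rho<1$ and $\varepsilon>0$. For all large $m$ there are a matrix with $\delta_{2m}<\delta^\star+\varepsilon$ and a signal $\mathbf y$ such that (1) has a unique solution and*

$$\|\mathbf y-\mathbf y_p^\star\|_p^p>C_\rho\,\sigma_m(\mathbf y)_p^p.$$

*Proof.* In (10), keep $L$ but define $\alpha$ by $m\alpha^p=\rho L+2$. We still have $\alpha\to\alpha_\star$ and $H(\mathbf z)\to h$. Let the rows of $\mathbf\Phi$ be an orthonormal basis of $\mathbf z^\perp$. Then $\delta_{2m}(\tilde{\mathbf\Phi})\to\delta^\star$.

Put $s=\lfloor(1-\rho)L/2\rfloor$, and let $\mathbf y$ agree with $\mathbf z$ in the first $m+s$ entries and vanish elsewhere. The feasible points of (1) are $\mathbf y-t\mathbf z$ with $t\in\mathbb R$. With $A=\rho L+2+s$ and $B=L-s$, we have $A>B$ and

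$$\|\mathbf y-t\mathbf z\|_p^p=A|1-t|^p+B|t|^p\ge B+(A-B)|1-t|^p.$$

So $t=1$ is the unique minimiser, and its error is $\|\mathbf z\|_p^p=(1+\rho)L+2>C_\rho s=C_\rho\,\sigma_m(\mathbf y)_p^p$. □

## 5. Discussion

The proof is short because of the normalisation $z_{2m}=1$. The first step of (9) is the familiar one from Stechkin's estimate of the best $k$-term error (see [6, Chapter 2]). After it, each of the $m$ largest entries is paired with one of the next $m$, and the estimate separates into $m$ copies of the same scalar inequality. The ambient dimension, the plateau length and the leftover fractional entry of [4, 5] never enter the lower bound.

Taking $\rho=1$ recovers the threshold of [4]. For $p=1$, equation (6) is quadratic and (8) becomes $\delta^\star=\rho/\sqrt{1+\rho^2}$, which is $1/\sqrt2$ at $\rho=1$. Formula (8) also accounts for the observation in [5] that $p$ matters less when $\rho$ is small: the threshold does not depend on $p$ at all once $p\le1-\rho$.

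As in [5], the optimality in Theorem 1 is relative to unit spectral norm matrices with the rescaling (5). We have not reproved the sufficient conditions of [1, 8] for arbitrary matrices.

## A Proof of Lemma 1

Let $\mathbf z\in\mathcal N(\mathbf\Phi)$ be failing. Order its entries by decreasing modulus and put $\Omega=\{1,\dots,m\}$. In both cases we take $\hat{\mathbf y}=\mathbf y-\mathbf z$.

For $p=1$ we use the choice of [5], $\mathbf y=\mathbf z_\Omega+\frac{1-\rho}2\mathbf z_{\Omega^c}$. By (2),

$$\|\mathbf y\|_1\ge\tfrac{1+\rho}2\|\mathbf z_{\Omega^c}\|_1=\|\hat{\mathbf y}\|_1,\qquad\|\mathbf z\|_1\ge(1+\rho)\|\mathbf z_{\Omega^c}\|_1\ge C_\rho\,\sigma_m(\mathbf y)_1.$$

For $p<1$, scale so that $\|\mathbf z\|_p^p=1$. Let $j$ be the least index with $\sum_{i\le j}|z_i|^p\ge1/2$, and let $\mathbf y=\mathbf z_{\{1,\dots,j\}}$. Then $\|\hat{\mathbf y}\|_p\le\|\mathbf y\|_p$. If $j\le m+1$, then $\sigma_{m+1}(\mathbf y)_p=0$. Otherwise, approximating $\mathbf y$ by its entries in $\Omega\cup\{j\}$ and using (2) gives

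$$\sigma_{m+1}(\mathbf y)_p^p\le\sum_{m<i<j}|z_i|^p<\frac12-\frac{\rho}{1+\rho}=\frac1{C_\rho}.$$

For the last assertion, let $p<1$, $m=1$ and $\rho=1/2$, so that $C_\rho=6$. Let $\mathcal N(\mathbf\Phi)$ be spanned by the failing vector $[1,1,1]^T$. Suppose that $\mathbf y\ne\hat{\mathbf y}$ have the same image and satisfy (4) with $k=1$. After scaling and permuting, $\mathbf y-\hat{\mathbf y}=[1,1,1]^T$ and $S:=|y_2|^p+|y_3|^p\le1/2$. The triangle inequalities

$$|y_1-1|^p\ge|y_1|^p-1,\qquad|y_i-1|^p\ge1-|y_i|^p\quad(i=2,3)$$

give $0\ge\|\hat{\mathbf y}\|_p^p-\|\mathbf y\|_p^p\ge1-2S\ge0$. So all three are equalities and $S=1/2$. Then $0<|y_i|<1$ for some $i\in\{2,3\}$. For this $i$ we have $|y_i-1|^p\ge(1-|y_i|)^p>1-|y_i|>1-|y_i|^p$, a contradiction. □

## B Optimisers in fixed dimensions

Theorem 1 bypasses the shape statement [5, Lemma 2]. For completeness we verify it for $0<p\le1$ by a routine exchange argument, for which we claim no novelty. Nothing above depends on it.

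Fix $2m\le k<N$ and $\rho>m/(N-m)$. Let $\mathbf z$ minimise $J=\sum_{i\le k}z_i^2\big/\sum_{i>k}z_i^2$ among failing vectors with $z_1\ge\dots\ge z_N\ge0$. Some such vectors have finite $J$, so we may scale to $z_{k+1}=1$. Consider three moves:

- Replace $z_1^p,\dots,z_m^p$ by their mean.
- Lower $z_{m+1},\dots,z_k$ to $1$.
- If two entries lie in $(0,1)$, move their $p$th powers slightly apart, keeping the sum fixed, and reorder.

Each move preserves (2). Since $t\mapsto t^{2/p}$ is strictly convex, each one decreases $J$ whenever it changes $\mathbf z$. Hence $\mathbf z$ consists of $m$ entries equal to some $\alpha\ge1$, then ones up to index $k+1$ at least, then at most one entry in $(0,1)$, then zeros.

Suppose that (2) were strict. If $\alpha>1$, we could decrease $\alpha$. If $\alpha=1$, some entry is below $1$, because the constant vector is not failing, and we could increase the first such entry. Either change decreases $J$, so (2) holds with equality. □

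## References:

[1] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices." *IEEE Trans. Inf. Theory*, vol. 60, no. 1, pp. 122–132, 2014. arXiv:1306.1154.

[2] E. Candès, "The restricted isometry property and its implications for compressed sensing." *C. R. Acad. Sci. Paris, Sér. I*, vol. 346, pp. 589–592, 2008.

[3] A. Cohen, W. Dahmen and R. DeVore, "Compressed sensing and best $k$-term approximation." *J. Amer. Math. Soc.*, vol. 22, no. 1, pp. 211–231, 2009.

[4] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$." *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2203–2214, 2009.

[5] M. E. Davies and R. Gribonval, "On Lp minimisation, instance optimality, and restricted isometry constants for sparse approximation." In *Proc. SAMPTA'09*, 2009.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

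[7] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases." *IEEE Trans. Inf. Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[8] R. Zhang and S. Li, "Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization." *Appl. Comput. Harmon. Anal.*, vol. 47, no. 3, pp. 566–584, 2019.
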